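\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\kl}{\mathrm{kl}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{The price of dependence in online multiple testing\\ with discrete tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiple testing procedures for contingency tables gain power by saving the level of tests whose margins make a rejection impossible. We determine how much of this gain survives under arbitrary dependence between endpoints. We consider one-sided Fisher tests on a stream of binary endpoints, observed on two groups of independent subjects. The benchmark is Tarone's offline threshold $\tau$, and the power guarantees require group sizes at least of order $L^2$, where $L=\lceil\log(1/\tau)\rceil$. For thresholds computed from the margins we prove a square law: up to logarithmic factors, the best guarantee compatible with family-wise error rate (FWER) control is $\pi\tau^2$, where $\pi\le1/2$ is the fraction of treated subjects. We then construct a non-randomized online procedure, based on subsampling, that escapes this law. It controls the FWER in finite samples under any dependence between endpoints. When the true null endpoints have the same joint law in both groups, it reaches $\tau/\{L(1+M)\}^{1+\varepsilon}$ with high probability, up to a factor that depends on the design only through $\pi$. Here $M$ is the number of testable false nulls. Neither the exponent of $L$ nor that of $M$ can be taken below one by any valid online procedure. The lower bounds for the square law and for $M$ use unbalanced designs. A variant controls the false discovery rate.
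\end{abstract}

\section{Introduction}

\subsection{Background}

When an event is rare, Fisher's exact test cannot return a small $p$-value, and it is wasteful to give this test a share of the error budget. \citet{Tar} therefore corrects only for the \emph{testable} hypotheses. The idea was carried over to the false discovery rate (FDR) by \citet{Gil}. It is also the basis of significant pattern mining, where nearly all hypotheses are untestable \citep{Ter,Lli}. \citet{DMR} brought it to online testing: their super-uniformity reward (SUR) passes on to later tests the part of a level that a discrete test cannot use.

In many applications the tests are dependent, because the endpoints are recorded on the same subjects or compared with the same controls. \citet{DMR} list dependence among their open directions. For the family-wise error rate (FWER) it may look harmless, since Tarone's procedure and the rewarded online Bonferroni procedure rest on a union bound. However, the null distribution of a Fisher $p$-value is known only given the margin of its table. The level assigned to one test then depends on the margins of the other tables, and these can be informative about its outcome. The question of this paper is how much of the gain from discreteness can be kept when nothing is assumed about the dependence between endpoints.

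\subsection{Existing literature on discrete tests under dependence}

If the null distributions are fixed in advance, as in the assumptions of \citet{DMR}, the union bound applies under any dependence. With random margins, it can be applied conditionally, provided that the true null endpoints have the same \emph{joint} law in both groups. This exchangeability condition also justifies permutation procedures \citep{WT}. It does not follow from the equality of event rates, and \citet{KLH} showed that permutation procedures for binary endpoints can fail without it. Bonferroni-type procedures built on hypergeometric distributions have been presented as not needing the condition; see \citet[Section~3]{Ris}. The results below show that dropping it has a price for them too.

Online Bonferroni and the $e$-value procedures of \citet{XR}, \citet{FXR} and \citet{XFR} are valid under arbitrary dependence. They start from weights fixed in advance, so an endpoint receives its weight whether or not it turns out to be testable. We are not aware of an online procedure that is valid under arbitrary dependence and whose critical values are bounded below in terms of Tarone's threshold, regardless of the length of the stream.

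\subsection{Contributions of the paper}

We assume independent subjects, identically distributed within each group, and use one-sided Fisher tests. Let $n_1$ be the number of treated subjects and $\pi\le 1/2$ their proportion. Let $\tau$ be Tarone's threshold at a horizon $T$ unknown to the procedure, $L=\lceil\log(1/\tau)\rceil$, and $M$ the number of testable false nulls. The guarantees on critical values require $n_1\ge16L^2$; error control does not.

\begin{itemize}
\item \emph{A square law for the margins.} An explicit online procedure based on the margins controls the FWER and reaches $\pi\tau^2$ up to logarithmic factors (Theorem~\ref{th:margin}). No valid procedure of this kind can guarantee a larger order than $\pi\tau^2$ over all designs, even when the endpoints happen to be independent and $M=0$ (Theorem~\ref{th:lower}).
\item \emph{Recovery by subsampling.} A second online procedure controls the FWER under any dependence between endpoints (Theorem~\ref{th:valid}). Whenever the exchangeability condition holds, it comes within a factor $\{L(1+M)\}^{1+\varepsilon}$ of $\tau$ with high probability, up to a power of $\pi$ (Theorem~\ref{th:main}). This is our main result. A variant controls the FDR, and for it past discoveries offset the factor $M$.
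\item \emph{Optimality.} A factor $M$ is unavoidable for every valid procedure, in unbalanced designs (Theorem~\ref{th:lower}). A factor $L$ is unavoidable for every online procedure, even one that knows the endpoints to be independent (Proposition~\ref{prop:log}).
\end{itemize}

Table~\ref{tab} gives an overview. None of the bounds involves the number of untestable endpoints. Proofs are in Appendix~\ref{app}.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Thresholds use & Achieved & Cannot be exceeded & Results\\
\midrule
margins & $\pi\tau^2/\{L^5\log(en_1)\}$ & $\pi\tau^2$ & \ref{th:margin}, \ref{th:lower}(ii)\\
all outcomes & $\pi^{C}\tau/\{L(1+M)\}^{1+\varepsilon}$ & $\pi\tau/M$; \ $\tau/L$ & \ref{th:main}, \ref{th:lower}(i), \ref{prop:log}\\
\bottomrule
\end{tabular}
\caption{Orders of the critical values at a fixed FWER level. The achieved bound in the second row assumes exchangeable true nulls. The third column refers to worst cases over designs and laws.}
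\label{tab}
\end{table}

\subsection{Relation to discarding and sample splitting}

Discarding procedures correct only for the $p$-values below a cut-off \citep{ZSS,EPG,TR}. Their usual guarantees need restrictions on the dependence, and a shape condition on the null distributions that discrete tests do not satisfy. Our second procedure discards on a subsample instead.

The tools behind its validity are known. Screening on one part of the data and testing on the other goes back to \citet{Cox}; see \citet{RDV} for weights, \citet{MMB} for multiple splits, and the recent preprint \citet{Ada}, which also works with independent vectors having dependent coordinates. We calibrate and average $e$-values as in \citet{VW} and \citet{RB}, and the FDR rule is e-LOND \citep{XR}. What is new is the proof that splitting can lose so little. A split into halves leaves only about the square root of the $p$-value for testing. We allow screening on almost all subjects, and show that a Fisher $p$-value divides between the two parts with an error governed by the small part alone (Lemma~\ref{lem:split}).

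\section{Preliminaries}

\subsection{Setting, procedures and assumptions}

There are $n_1$ treated subjects and $n_0\ge n_1$ controls. We put $n=n_1+n_0$ and $\pi=n_1/n$. Subject $i$ has outcomes $X_i=(X_{it})_{t\ge1}$ in $\{0,1\}$ and is a \emph{carrier} of endpoint $t$ if $X_{it}=1$. The model $\mathcal P$ consists of all laws under which the $X_i$ are independent, and identically distributed within each group. The dependence between the coordinates of $X_i$ is arbitrary and may differ between groups. This includes independent treated samples of equal size compared with shared controls.

The hypothesis $H_t$ states that endpoint $t$ has the same rate in both groups, and $\cH_0$ is the set of true nulls. Let $A_t$ be the number of treated carriers and $S_t$ the total number of carriers, called the \emph{margin}. Fisher's $p$-value $p_t$ is the probability that $S_t$ subjects drawn without replacement include at least $A_t$ treated ones. For a set $U$ of subjects, $p_t(U)$ and $S_t(U)$ denote the same quantities computed from $U$ alone; $p_t(U)=1$ if $U$ misses a group. For fixed $U$ and $t\in\cH_0$, the variable $p_t(U)$ is super-uniform.

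An online procedure decides on $H_t$ from the first $t$ columns of $(X_{it})$. Its \emph{critical value} $\alpha_t$ is the smallest $p$-value among the possible $t$-th columns that it would not reject, given the previous columns ($\alpha_t=\infty$ if there is none). Thus $\alpha_t$ depends only on the past, and $p_t<\alpha_t$ implies rejection. The procedure is \emph{margin-based} if it rejects exactly when $p_t\le u_t$, with $u_t$ a function of $S_1,\dots,S_t$.

\subsection{Error rates and benchmark}

Fix $\alpha\in(0,1)$. Let $R(T)$ and $V(T)$ be the numbers of rejections and false rejections up to time $T$. A procedure is \emph{valid} if its FWER, $\P(\exists T: V(T)\ge1)$, is at most $\alpha$ for every law in $\mathcal P$. The FDR at time $T$ is $\E[V(T)/(1\vee R(T))]$.

Define the nonincreasing function
\[
\psi(s)=\prod_{i=0}^{(s\wedge n_1)-1}\frac{n_1-i}{n-i}\ \le\ \pi^{s\wedge n_1}.
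\]
For $s\le n_1$ it is the smallest $p$-value possible with margin $s$. For $s>n_1$ it is the monotone lower bound used in pattern mining \citep[see][]{Lli}. Endpoint $t$ is \emph{testable at level $u$} if $\psi(S_t)\le u$, and $K_T(u)$ counts such endpoints among the first $T$. Tarone's threshold and its logarithmic size are
\begin{equation}\label{eq:tarone}
\tau_T=\frac{\alpha}{\min\{K\ge1: K_T(\alpha/K)\le K\}},\qquad L_T=\lceil\log(1/\tau_T)\rceil ,
\end{equation}
where $K$ ranges over the integers. We have $\tau_T\le\alpha$ and $K_T(\tau_T)\le\alpha/\tau_T$. We drop the index $T$ when it is fixed.

\subsection{Spending sequence and calibrator}

Throughout, we use
\[
\gamma_m=\frac1{\log_2(m+1)}-\frac1{\log_2(m+2)},\quad m\ge1,\qquad
f(p)=\frac{2}{p\,(2-\log p)^2},\quad 0<p\le1 .
\]
Both are nonincreasing, $\sum_m\gamma_m=1$ and $\int_0^1f=1$. Hence $\E f(p)\le1$ for every super-uniform $p$. Also $\gamma_m\ge c/\{m\log^2(em)\}$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

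\section{Rewards computed from the margins}

\subsection{Warming up: why a correction is needed}

\begin{example}\label{ex}
Give every endpoint the rate $q\in(0,1)$ in both groups. Let the endpoints be independent within a treated subject and identical within a control. With probability $(1-q)^{n_0}$ no control carries anything, and then $p_t=\psi(S_t)$ for all $t$.

Run the rewarded online Bonferroni procedure of \citet{DMR} with the conditional null distributions, first level $u_1$, and a rectangular kernel of bandwidth $h$. On the above event, each endpoint is either rejected or untestable, and an untestable endpoint returns its whole level. By induction, the level stays at least $u_1/h$ until the first rejection. Almost surely some endpoint has $S_t=n_1$. So if $\psi(n_1)\le u_1/h$, the FWER over the infinite stream is at least $(1-q)^{n_0}$. For $n_1=n_0=25$ and $q=0.01$ this exceeds $0.77$.
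\end{example}

This does not contradict their theorem, whose null bounding functions are not random. It shows that a reward read from the margins cannot be spent in full.

\subsection{A valid procedure at the square of Tarone's threshold}

The first $k$ treated carriers of an endpoint suffice to show that its margin is at least $k$. We can set them aside and test on the subjects that remain. This inflates the $p$-value by at most $1/\psi(k)$.

\begin{definition}
Let $\cN_k(t)=1+|\{s<t:S_s\ge k\}|$. The \emph{margin procedure} rejects $H_t$ when $p_t\le u_t$, where
\begin{equation}\label{eq:margin}
u_t=\alpha\max_{1\le k\le n_1}\frac{\gamma_k\,\psi(k)\,\gamma_{\cN_k(t)}}{k\log(en_1)} .
\end{equation}
\end{definition}

\begin{theorem}\label{th:margin}
The margin procedure is valid. For every data set and every $T$ such that $n_1\ge4L_T$,
\[
\min_{t\le T}u_t\ \ge\ \frac{c\,\pi\,\tau_T^2}{L_T^5\,\log(en_1)} .
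\]
\end{theorem}

One factor $\tau$ corrects for the testable endpoints, and the factor $\pi\tau$ pays for the carriers set aside. Theorem~\ref{th:lower} shows that both are needed.

\section{Rewards computed by subsampling}

\subsection{The subsampling procedure}

Draw a random split of the subjects, independently of the data, as follows. Let $\eta$ have density $(\log2)/(\eta\log^2\eta)$ on $(0,1/2]$, and put $j=\lfloor\eta n_1\rfloor$. Choose uniformly a set $J$ made of $j$ treated subjects and $\lceil jn_0/n_1\rceil$ controls, and let $I$ be its complement. We write $\P^*$ and $\E^*$ for probability and expectation over the split, the data being fixed. For each integer $\ell\ge1$, set
\[
Z_{t\ell}=\ind{p_t(I)\vee\psi(S_t(I))\le e^{-\ell}},\qquad \cT_\ell(t)=1+\sum_{s<t}Z_{s\ell}.
\]
The clock $\cT_\ell$ advances only at endpoints that are already significant at level $e^{-\ell}$ on $I$.

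\begin{definition}
Let
\begin{equation}\label{eq:e}
e_t=\E^*\Big[f(p_t(J))\sum_{\ell\ge1}\gamma_\ell\,\gamma_{\cT_\ell(t)}\,Z_{t\ell}\Big].
\end{equation}
The \emph{subsampling procedure} rejects $H_t$ when $e_t\ge1/\alpha$. Its \emph{FDR version} rejects $H_t$ when $e_t\ge1/\{\alpha(1+R(t-1))\}$.
\end{definition}

Both are online and non-randomized. They do not depend on the order of the subjects or on a horizon.

\begin{theorem}\label{th:valid}
For every law in $\mathcal P$, we have $\sum_{t\in\cH_0}\E e_t\le1$. Consequently the subsampling procedure is valid, and its FDR version satisfies $\E[\sup_T V(T)/(1\vee R(T))]\le\alpha$.
\end{theorem}

The proof works for each split separately. Error control therefore remains exact if $\E^*$ is replaced by an average over finitely many splits drawn in advance.

\subsection{Comparison with Tarone's threshold}

Call a non-random set $\cE$ of endpoints \emph{exchangeable} if $(X_{it})_{t\in\cE}$ has the same law in both groups. For independent endpoints, $\cH_0$ is exchangeable. The procedure does not need to know $\cE$.

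\begin{theorem}\label{th:main}
For all $\varepsilon,\delta\in(0,1)$ there is $C=C(\varepsilon,\delta)$ with the following property. Take any law in $\mathcal P$, any exchangeable set $\cE$ and any horizon $T$. Let $M$ be the number of endpoints $t\le T$ outside $\cE$ that are testable at level $\tau$. With probability at least $1-\delta$, either $n_1<16L^2$ or the critical values of the subsampling procedure satisfy
\begin{equation}\label{eq:main}
\alpha_t\ \ge\ \pi^{C}\,\tau\,\Big(\frac{\alpha}{L(1+M)}\Big)^{1+\varepsilon}\qquad\text{for all }t\le T .
\end{equation}
For the FDR version, the right-hand side can be multiplied by $1+\min(R(t-1),M)$.
\end{theorem}

When $\cE=\cH_0$, the number $M$ counts the testable false nulls. If it is bounded and $\pi,\alpha$ are fixed, the loss relative to the offline threshold is of order $L^{1+\varepsilon}$. At the other extreme, $\cE=\emptyset$ is always allowed. Since $M\le\alpha/\tau$, the bound is never worse than $\tau^{2+\varepsilon}$ up to powers of $\pi$ and $L$.

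\subsection{A bound for every data set}

Theorem~\ref{th:main} follows from a deterministic statement. Let $\kappa_s(\ell)=\P^*(Z_{s\ell}=1)$. This number depends only on the table of endpoint $s$, is nonincreasing in $\ell$, and vanishes unless $s$ is testable at level $e^{-\ell}$. It plays the role of the null distribution function in the SUR method. That function is the probability of a small $p$-value when labels are permuted, whereas $\kappa_s$ refers to a small $p$-value when subjects are subsampled.

\begin{proposition}\label{prop:path}
For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that the following holds for every data set and all $t,\ell\ge1$. Put $W=\log\min(e^{-\ell}/p_t,\ p_t^{-1/2})$. If $n_1\ge16\ell^2$ and $W\ge C_\varepsilon\log(1/\pi)$, then
\[
e_t\ \ge\ e^{(1-\varepsilon)W}\Big\{\ell\Big(1+\sum_{s<t}\kappa_s(\ell)\Big)\Big\}^{-(1+\varepsilon)} .
\]
\end{proposition}

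\section{Lower bounds}

\subsection{The cost of dependence}

The losses in the next theorem occur under laws with independent endpoints. They are forced by the requirement of validity on all of $\mathcal P$.

\begin{theorem}\label{th:lower}
Fix $\alpha,\delta\in(0,1)$ and integers $1\le j\le k$. There is $C=C(\alpha,\delta,k)$ such that, for every large integer $N$, the design with $\pi=1/N$ and $n_1=N^{k+j+1}$ admits a horizon $T$ and two laws $P',P''$ with independent endpoints for which the following holds.
\begin{itemize}
\item[(i)] For every valid procedure, with $P'$-probability at least $1-\alpha-\delta$,
\[
C^{-1}N^{-k}\le\tau\le N^{-k},\qquad C^{-1}N^j\le M\le CN^j,
\]
where $M$ is the number of false nulls testable at level $\tau$, and the procedure rejects nothing up to time $T$ although some false null has $p_t\le C\pi\tau/M$.
\item[(ii)] Let $j=k$. Under $P''$ all nulls are true. For every valid margin-based procedure, with $P''$-probability at least $1-\alpha-\delta$, the threshold $\tau$ obeys the same bounds and $\min_{t\le T}\alpha_t\le C\pi\tau^2$.
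\end{itemize}
\end{theorem}

These designs satisfy $n_1\ge16L^2$ on the stated events. By taking $j$ and $k$ large, any fixed powers of $1/\pi$ and $L$ become negligible compared with $M^\varepsilon$ and $\tau^{-\varepsilon}$. So the exponent of $1+M$ in \eqref{eq:main} cannot be lowered to $1-\varepsilon$, and the exponent of $\tau$ in Theorem~\ref{th:margin} cannot be lowered to $2-\varepsilon$. Under $P''$ we have $M=0$, so the subsampling procedure reaches $\tau^{1+O(1/k)}$ where margin-based procedures fall below $\tau^2$. The proof of (i) also applies to offline procedures.

\subsection{The cost of being online}

\begin{proposition}\label{prop:log}
Let $\alpha+\delta<1$ and $c_0>0$. There are a horizon $T$, an arbitrarily large balanced design, and a law with independent true null endpoints, such that every online procedure with FWER at most $\alpha$ under this law satisfies $\P(\alpha_t\ge c_0\tau_t/L_t)<1-\delta$ for some $t\le T$.
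\end{proposition}

This is the usual summability constraint on online levels. It rules out $\varepsilon=0$ in \eqref{eq:main}. For fixed $\pi$ and bounded $M$, protection against arbitrary dependence thus adds only a factor $L^{\varepsilon}$ to a cost that online procedures already pay under independence.

\section{Discussion}

\subsection{Conclusion}

With independent subjects, the gain from discreteness can be kept without any assumption on the dependence between endpoints. Its size depends on the information used. Margins alone force Tarone's threshold to be squared in the worst case. Subsampling reduces the loss to a logarithm times the number of testable endpoints outside an exchangeable set, and the exponents of both factors are optimal up to $\varepsilon$.

\subsection{Future directions}

Theorem~\ref{th:lower} lets $\pi$ tend to zero, and the best exponents at a fixed allocation ratio remain open. We have shown that the factors $L$ and $M$ are each necessary, but not that their product is. The constant in \eqref{eq:main} has not been optimized, so the theorem does not establish a gain for short streams. Finally, Theorem~\ref{th:valid} uses only the validity of the tests on subsamples. Analogues of Lemma~\ref{lem:split} would be the main step towards power guarantees for two-sided, stratified or rank tests.

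\appendix
\section{Proofs}\label{app}

The proofs use three lemmas on a single $2\times2$ table, given in Section~\ref{app:lem}.

\subsection{Proof for the margin procedure}

\begin{proof}[Proof of Theorem~\ref{th:margin}]
Fix $k$ and put $x_k=\alpha\gamma_k/\{k\log(en_1)\}<1$. For validity it suffices to show that the expected number of $t\in\cH_0$ with
\begin{equation}\label{eq:k}
p_t\le x_k\,\psi(k)\,\gamma_{\cN_k(t)}
\end{equation}
is at most $\alpha\gamma_k$.

Let $J_i$ be the set of the first $i$ treated subjects. Let $\sigma_t$ be the position of the $k$-th treated carrier of endpoint $t$, with $\sigma_t=\infty$ if there is none. Put $r_t(i)=1+|\{s<t:\sigma_s\le i\}|$, so that $r_t(i)\le\cN_k(t)$. Since $p_t\ge\psi(A_t)$ by Lemma~\ref{lem:del}(ii), inequality \eqref{eq:k} forces $A_t\ge k$. Hence $\sigma_t=i$ for some $i\le n_1$, and the same lemma gives $p_t(J_i^c)\le x_k\gamma_{r_t(i)}$.

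The event $\{\sigma_t=i\}$ and the number $r_t(i)$ depend only on the subjects in $J_i$. For $t\in\cH_0$, the variable $p_t(J_i^c)$ is super-uniform and independent of these subjects. The expected number in question is thus at most
\[
x_k\sum_{i=k}^{n_1}\E\sum_{t\ge1}\gamma_{r_t(i)}\ind{\sigma_t=i}.
\]
We bound this by backwards analysis \citep{Sei}. Condition on the outcomes in $J_i$ up to their order. This fixes the set $\{t:\sigma_t\le i\}$ and the numbers $r_t(i)$, which are distinct on that set. The event $\sigma_t=i$ requires that $J_i$ contain exactly $k$ carriers of $t$ and that one of them come last. Its conditional probability is at most $(k/i)\ind{\sigma_t\le i}$. So the display is at most $x_k\sum_{i\le n_1}k/i\le\alpha\gamma_k$.

For the lower bound, let $k\ge1$ be the smallest integer with $\psi(k)\le\tau$. Since $\psi(2L)\le4^{-L}\le\tau$, we have $k\le2L\le n_1/2$. Therefore $\psi(k)\ge\psi(k-1)\pi/2\ge\pi\tau/2$. For $t\le T$ we also have $\cN_k(t)\le1+K_T(\tau)\le2\alpha/\tau$, so $\gamma_{\cN_k(t)}\ge c\tau/(\alpha L^2)$. Finally $\gamma_k/k\ge c/L^3$. Inserting these bounds in \eqref{eq:margin} gives the claim.
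\end{proof}

\subsection{Proofs for the subsampling procedure}

\begin{proof}[Proof of Theorem~\ref{th:valid}]
Fix the split. The weights $w_t=\sum_\ell\gamma_\ell\gamma_{\cT_\ell(t)}Z_{t\ell}$ depend only on the subjects in $I$. They sum to at most one, because $\cT_\ell$ takes distinct values on $\{t:Z_{t\ell}=1\}$. For $t\in\cH_0$, independence of the subjects gives $\E[w_tf(p_t(J))]\le\E w_t$. Summing over $t$ and averaging over the split proves the first claim. Markov's inequality gives FWER control. For the FDR version, a rejection at $t\le T$ implies $1/R(T)\le1/(1+R(t-1))\le\alpha e_t$. Hence $V(T)/(1\vee R(T))\le\alpha\sum_{t\in\cH_0}e_t$ for all $T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
Write $p=p_t$, $v=e^{-\ell}$, $\kappa=\sum_{s<t}\kappa_s(\ell)$, $\lambda=\log(e/\pi)$ and $\zeta=\varepsilon/7$. Since $\pi\le1/2$, taking $C_\varepsilon$ large makes $W/\lambda$ larger than any prescribed function of $\zeta$. We use this without further comment.

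\emph{Step 1: useful splits are frequent.} By the definition of $W$, we have $2W\le\log(1/p)\le\ell+2W$. By Lemma~\ref{lem:D}, the statistic $D$ of table $t$ satisfies
\[
2(1-\zeta)W\le D\le C(\ell+W).
\]
Consider the values of $\eta$ with $(1-3\zeta)W\le\eta D\le(1-2\zeta)W$. They lie in $[c/\ell,1/2]$, and the integral of $1/\eta$ over them is at least $\zeta$. So they have probability at least $c\zeta/\log^2(e\ell)$.

For such $\eta$, put $w=jD/n_1$. By \eqref{eq:Dmax} below, $\eta D-\lambda\le w\le\eta D$. Hence $(1-4\zeta)W\le w\le(1-2\zeta)W$. In particular $j\ge1$ and $w\ge\lambda$. Lemma~\ref{lem:split} applies, and its error term is at most $\zeta W$. Thus the event
\begin{equation}\label{eq:good}
p_t(J)\le e^{-(1-5\zeta)W},\qquad p_t(I)\le p\,e^{(1-\zeta)W}\le v/2
\end{equation}
has $\P^*$-probability at least $\beta=c\zeta/\log^2(e\ell)$.

\emph{Step 2: on \eqref{eq:good} we have $Z_{t\ell}=1$.} Let $s=S_t(I)$ and suppose that $\psi(s)>v$. Then $s\le2\ell$. The set $I$ contains $n_1'\ge n_1/2\ge8\ell^2$ treated subjects, and their proportion in $I$ is at least $\pi$. The $p$-value $p_t(I)$ is at least the probability that $s$ subjects drawn from $I$ are all treated. Therefore
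\[
p_t(I)\ge\pi^s(1-s/n_1')^s\ge\pi^s(1-s^2/n_1')\ge\psi(s)/2>v/2,
\]
contradicting \eqref{eq:good}.

\emph{Step 3: the clock.} Since $\E^*\cT_\ell(t)=1+\kappa$, Markov's inequality gives $\P^*(\cT_\ell(t)>2(1+\kappa)/\beta)\le\beta/2$. Keeping only the term $\ell$ in \eqref{eq:e}, we obtain
\[
e_t\ge\frac\beta2\,\gamma_\ell\,\gamma_{\lfloor2(1+\kappa)/\beta\rfloor}\,f\big(e^{-(1-5\zeta)W}\big)
\ge\frac{c_\zeta\,e^{(1-6\zeta)W}}{\{\ell(1+\kappa)\}^{1+\zeta}} .
\]
As $c_\zeta e^{\zeta W}\ge1$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\cE_T=\cE\cap\{1,\dots,T\}$. Define $\tau^0$ and $L^0$ by \eqref{eq:tarone}, counting only the endpoints in $\cE_T$. Then $\tau^0\ge\tau$ and $L^0\le L$. Both $\tau^0$ and $L^0$ are measurable with respect to $\mathcal G=\sigma(S_s,s\in\cE_T)$.

The rows $(X_{is})_{s\in\cE_T}$ of all $n$ subjects are i.i.d., and margins are invariant under permutations of the rows. So, given $\mathcal G$, each column $s\in\cE_T$ is exchangeable, and $p_s(I)$ is super-uniform for each fixed $I$. Thus
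\[
\E\Big[\sum_{s\in\cE_T}\kappa_s(L^0)\,\Big|\,\mathcal G\Big]
\le e^{-L^0}\,\big|\{s\in\cE_T:\psi(S_s)\le e^{-L^0}\}\big|\le\alpha .
\]
We have $\kappa_s(L)\le\kappa_s(L^0)$, and the endpoints outside $\cE$ contribute at most $M$ to $\sum_{s\le T}\kappa_s(L)$. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:count}
L\Big(1+\sum_{s\le T}\kappa_s(L)\Big)\le\frac{2\alpha z}{\delta},\qquad\text{where } z=\frac{L(1+M)}{\alpha}.
\end{equation}

Assume \eqref{eq:count} and $n_1\ge16L^2$, and fix $t\le T$. Let $r=1$ for the subsampling procedure and $r=1+\min(R(t-1),M)$ for its FDR version. In both cases $1\le r\le z$. Define $\varepsilon'$ by $(1+\varepsilon')/(1-\varepsilon')=1+\varepsilon/3$. For a large constant $C_1=C_1(\varepsilon,\delta)$, put
\[
y=\pi^{C_1}\,r\,z^{-(1+\varepsilon/3)}\le\pi^{C_1}.
\]
Keep $L$, $y$ and the first $t-1$ columns fixed, and consider any $t$-th column with $p$-value at most $y\min(e^{-L},y)$. Proposition~\ref{prop:path} applies with $\varepsilon'$, $\ell=L$ and $W\ge\log(1/y)$. It gives
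\[
e_t\ge y^{-(1-\varepsilon')}(2\alpha z/\delta)^{-(1+\varepsilon')}
\ge\frac{\pi^{-C_1(1-\varepsilon')}(\delta/2)^2}{\alpha r}\ge\frac1{\alpha r}.
\]
Such a column is rejected, so $\alpha_t\ge y\min(e^{-L},y)$.

It remains to simplify this bound. First, $e^{-L}\ge\tau/e$. Second, $1+M\le2\alpha/\tau$ gives $z\le2L/\tau$, hence $z^{1-\varepsilon/3}\le C_\varepsilon/\tau$ and
\[
y^2\ge\pi^{2C_1}r\,z^{-(1+\varepsilon)}z^{-(1-\varepsilon/3)}\ge c_\varepsilon\,\pi^{2C_1}r\,\tau\,z^{-(1+\varepsilon)} .
\]
Constants can be absorbed in a power of $\pi\le1/2$. So $\alpha_t\ge\pi^Cr\tau z^{-(1+\varepsilon)}$.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Put $s=k+j+1$, so that $n_1=N^s$ and $n=N^{s+1}$. Let $d=\delta/3$ and $q=d/n$, and choose an integer $b$ with $\exp(-bd^s/s!)\le d$. The stream has $bN^s$ \emph{rare} endpoints followed by $N^k$ \emph{common} ones, and $T=bN^s+N^k$. Later endpoints are identically zero. The outcomes of common endpoints are independent fair coins. For the rare endpoints we consider three laws.
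\begin{itemize}
\item Under $P$ they are as in Example~\ref{ex}, with rate $q$. All nulls are true.
\item Under $P'$ the treated subjects are as under $P$, and the controls carry no rare endpoint. The rare endpoints are independent false nulls.
\item Under $P''$ all their outcomes are independent with rate $\pi q$. All nulls are true.
\end{itemize}
The total variation distance between $P$ and $P'$ is at most $n_0q\le d$.

The rare margins are i.i.d.\ $\mathrm{Bin}(n_1,q)$ under $P'$ and i.i.d.\ $\mathrm{Bin}(n,\pi q)$ under $P''$. Both have mean $d/N$. By Le Cam's inequality, each is within $qd/N$ of the Poisson law with this mean. So the laws of $(S_1,\dots,S_T)$ under $P'$ and $P''$ are within
\begin{equation}\label{eq:tv}
2bN^s\,qd/N=O(N^{-2})
\end{equation}
in total variation.

We next describe the margins under $P'$ as $N\to\infty$. For fixed $i$ we have $\psi(i)\sim N^{-i}$, and a rare endpoint satisfies $P'(S_t\ge i)\sim P'(S_t=i)\sim d^iN^{-i}/i!$. Hence the number $M'$ of rare endpoints with $S_t\ge k+1$ is of order $N^j$ with probability tending to one. With probability at least $1-d-o(1)$, some rare endpoint has $S_t=s$. With probability tending to one, all common endpoints have $S_t\ge s$. Let $\Omega$ be the intersection of these three events. It depends only on the margins, and $P'(\Omega)\ge1-d-o(1)$.

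On $\Omega$ and for large $N$, every $K<N^k$ satisfies $K_T(\alpha/K)\ge N^k>K$. For a fixed integer $B$, the interval $[\alpha N^{-k}/B,\alpha N^{-k}]$ lies in $(\psi(k+1),\psi(k))$, and $K_T$ equals $N^k+M'$ on it. Since $j\le k$, this is at most $BN^k$ if $B$ is large. Therefore $\tau$ belongs to that interval, $M=M'$, and
\[
\psi(s)\le N^{-1}N^{-k}N^{-j}\le C\pi\tau/M .
\]
For $j=k$ we likewise get $\psi(s)\le C\pi\tau^2$.

A valid procedure rejects nothing with $P$-probability at least $1-\alpha$. So with $P'$-probability at least $1-\alpha-2d-o(1)$, it rejects nothing and $\Omega$ holds. Under $P'$, every rare endpoint has $p_t=\psi(S_t)$. This proves (i).

For a margin-based procedure, the last event implies that $\Omega$ holds and that $u_t<\psi(S_t)$ for all rare $t$. This property depends only on the margins. By \eqref{eq:tv}, it has $P''$-probability at least $1-\alpha-2d-o(1)$. Take a rare $t$ with $S_t=s$. A column with $s$ carriers, all treated, would not be rejected at time $t$. Hence $\alpha_t\le\psi(s)$, which proves (ii).
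\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
We may assume $c_0\le1$. The numbers $x_t=c_0\alpha/(t\lceil\log(t/\alpha)\rceil)$ have infinite sum, so we can fix $T$ with $(1-\alpha-\delta)\sum_{t\le T}x_t>\alpha$. Let all outcomes be independent fair coins and let $n_1=n_0\to\infty$. Then $\tau_t=\alpha/t$ for all $t\le T$ with probability tending to one. By the central limit theorem for the hypergeometric law, $p_t$ converges in law to a uniform variable.

Suppose that $\P(\alpha_t\ge c_0\tau_t/L_t)\ge1-\delta$ for all $t\le T$. The event that $\alpha_t\ge x_t$ and nothing is rejected before $t$ has probability at least $1-\alpha-\delta-o(1)$, uniformly over procedures. It is independent of $p_t$. Together with $p_t<x_t$, it implies that the first rejection occurs at $t$. The FWER is thus at least $(1-\alpha-\delta)\sum_{t\le T}x_t-o(1)>\alpha$, a contradiction.
\end{proof}

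\subsection{Auxiliary lemmas}\label{app:lem}

We consider one table, with $a$ treated carriers, $b$ control carriers, margin $S=a+b$ and $p$-value $p$. Let $G_s$ be the number of treated subjects among the first $s$ in a uniformly random ordering. Then $p=\P(G_{a+b}\ge a)$ and
\begin{equation}\label{eq:couple}
G_s\le G_{s+1}\le G_s+1 .
\end{equation}
In particular, for fixed group sizes, $p$ is nonincreasing in $a$ and nondecreasing in $b$.

\begin{lemma}[Deleting subjects]\label{lem:del}
Let $J$ be a set of subjects containing $x_1$ treated carriers and $x_0$ control carriers.
\begin{itemize}
\item[(i)] Let $Y_1,Y_0$ be the corresponding counts when the $S$ carriers are placed uniformly at random among all subjects. Then $p\ge\P(Y_1\ge x_1)\,\P(Y_0\le x_0)\,p(J^c)$.
\item[(ii)] If $J$ contains only treated subjects, then $p\ge\psi(x_1)\,p(J^c)$. In particular, $p\ge\psi(a)$.
\end{itemize}
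\end{lemma}

\begin{proof}
(i) Let $S'=S-x_1-x_0$, and let $G'$ be the analogue of $G$ in $J^c$. Given $(Y_1,Y_0)=(x_1+i,x_0-i')$ with $i,i'\ge0$, the total number of treated carriers has the law of $x_1+i+G'_{S'-i+i'}$. By \eqref{eq:couple} this is at least $x_1+G'_{S'}$, so it reaches $a$ with probability at least $p(J^c)$. Hence $p\ge\P(Y_1\ge x_1,Y_0\le x_0)\,p(J^c)$. The function $y\mapsto\P(Y_0\le x_0\mid Y_1=y)$ is nondecreasing, so the two events are positively correlated.

(ii) Keep the outcomes fixed and assign the $n_1$ treatment labels at random. Then $p$ is the probability that at least $a$ carriers are labelled. With probability $\psi(x_1)$ all carriers in $J$ are labelled. Whatever the other labels in $J$, at least $n_1-|J|$ labels are placed uniformly in $J^c$. So at least $a-x_1$ carriers of $J^c$ are labelled with conditional probability at least $p(J^c)$. For the last claim, take for $J$ the set of treated carriers.
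\end{proof}

Let $q_1=a/n_1$, $q_0=b/n_0$ and $q=S/n$. Let $\kl$ be the Kullback--Leibler divergence between Bernoulli laws, and recall that $\kl(x,y)\le(x-y)^2/\{y(1-y)\}$. Put $D_g=n_g\kl(q_g,q)$ for $g=0,1$. The one-sided log-likelihood ratio is
\[
D=(D_1+D_0)\,\ind{q_1>q_0}.
\]
The ratios $q_g/q$ and $(1-q_g)/(1-q)$ are at most $n/n_g$. Therefore
\begin{equation}\label{eq:Dmax}
D_g\le n_g\log(n/n_g),\qquad D\le n_1\lambda,\qquad\text{where }\lambda=\log(e/\pi).
\end{equation}

\begin{lemma}\label{lem:D}
For any positive group sizes, in either order,
\[
\frac{c\,e^{-D}}{1+D}\le p\le C\sqrt{1+D}\;e^{-D}.
\]
\end{lemma}

\begin{proof}
We may assume $0<q<1$. Let $Q_0$ be the law of independent counts $A\sim\mathrm{Bin}(n_1,q)$ and $B\sim\mathrm{Bin}(n_0,q)$. Every table with $A\ge a$ and $B\le b$ has $p$-value at most $p$. Since Fisher's test is valid under $Q_0$, we get $p\ge Q_0(A\ge a)\,Q_0(B\le b)$. By \citet{ZS}, for integers $0\le x\le m$,
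\[
\P(\mathrm{Bin}(m,q)\ge x)\ge\bar\Phi\Big(\mathrm{sign}(x-mq)\sqrt{2m\,\kl(x/m,q)}\Big),
\]
where $\bar\Phi$ is the standard normal tail (the cases $x=0$ and $x=m$ are immediate). Apply this to $A$ and to $n_0-B$. If $q_1\le q_0$, both factors are at least $1/2$. Otherwise use $\bar\Phi(\sqrt{2x})\ge ce^{-x}/\sqrt{1+x}$. This gives the lower bound.

For the upper bound we may assume $q_1>q_0$. Let $Q_1$ be the law of independent binomial counts with rates $q_1,q_0$. The ratio $Q_1/Q_0$ equals $e^D$ at $(a,b)$ and increases along the feasible points $(a+i,b-i)$, $i\ge0$. Hence
\[
p=\frac{Q_0(A\ge a,\ A+B=S)}{Q_0(A+B=S)}\le e^{-D}\,\frac{Q_1(A+B=S)}{Q_0(A+B=S)} .
\]
Let $V_0=nq(1-q)$ and $V_1=\sum_gn_gq_g(1-q_g)$ be the two variances of $A+B$. Under $Q_0$, the value $S$ is the mean and the mode, so Chebyshev's inequality bounds the denominator below by $c/\sqrt{1+V_0}$. Under $Q_1$, the characteristic function of $A+B$ at $u$ has modulus at most $\exp\{-V_1(1-\cos u)\}$. By Fourier inversion, the numerator is at most $C/\sqrt{1+V_1}$. Finally, $V_0-V_1=\sum_gn_g(q_g-q)^2\le D/2$ by Pinsker's inequality.
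\end{proof}

The polynomial factors in Lemma~\ref{lem:D} would cost extra powers of $L$ in Theorem~\ref{th:main}. The next lemma avoids them: its error term depends on $D$ only through the share $w$ held out.

\begin{lemma}[Splitting a Fisher $p$-value]\label{lem:split}
Let $n_1\le n_0$ and $1\le j\le n_1/2$, and assume that $w=jD/n_1\ge\lambda$. Let $J$ be a uniformly random set of $j_1=j$ treated subjects and $j_0=\lceil jn_0/n_1\rceil$ controls, and $I=J^c$. With probability at least $1/2$,
\[
p(J)\le\exp\big(-w+C\sqrt{w\lambda}\big)\qquad\text{and}\qquad p(I)\le p\,\exp\big(w+C\sqrt{w\lambda}\big).
\]
\end{lemma}

\begin{proof}
Put $\theta=j/n_1$, so that $j_g/n_g\le2\theta$ and $j_g\le n/2$ for $g=0,1$. Since $D>0$, we have $0<q<1$. For $\phi(r)=r\log r-r+1$ we use the inequalities
\begin{equation}\label{eq:phi}
r\log^2r\le(2+\log_+r)\,\phi(r),\qquad (r-1)^2\le2(r\vee1)\,\phi(r).
\end{equation}
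With $x=\log r$, the first reduces to $e^{-x}\ge1-x+x^2/2$ for $x\le0$ and to $e^x(x-2)+x+2\ge0$ for $x\ge0$. The second follows from $\phi''(r)=1/r$.

\emph{Step 1: an additive score.} Give subject $i$ of group $g$ the score $\xi_i=\log(q_g/q)$ if it is a carrier, and $\xi_i=\log\{(1-q_g)/(1-q)\}$ otherwise. Put $\Lambda(U)=\sum_{i\in U}\xi_i$. The scores in group $g$ sum to $D_g$, so $\Lambda(I)+\Lambda(J)=D$. Since $D_0/n_0\le\log2$ by \eqref{eq:Dmax}, the mean of $\Lambda(J)$ lies in $[w,w+1]$. We have
\[
D_g=n_g\Big\{q\,\phi\Big(\frac{q_g}{q}\Big)+(1-q)\,\phi\Big(\frac{1-q_g}{1-q}\Big)\Big\},
\]
and both arguments of $\phi$ are at most $n/n_g\le1/\pi$. So \eqref{eq:phi} yields
\begin{equation}\label{eq:second}
\sum_i\xi_i^2\le2\lambda D,\qquad \frac{n_g^2(q_g-q)^2}{nq(1-q)}\le2D_g .
\end{equation}
The variance of $\Lambda(J)$ is thus at most $2\theta\sum_i\xi_i^2\le4w\lambda$. With probability at least $0.9$,
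\begin{equation}\label{eq:conc}
|\Lambda(J)-w|\le C\sqrt{w\lambda}.
\end{equation}

\emph{Step 2: from scores to $p$-values.} Let $U\in\{I,J\}$, with treated proportion $\pi_U$ and statistic $D(U)$. Let $\mathcal L_U(u_1,u_0)$ be the log-likelihood of the labels in $U$ when carriers are treated with probability $u_1$ and non-carriers with probability $u_0$. The likelihood ratio statistic of a table is symmetric in rows and columns, and $\mathcal L_U$ is concave. Therefore
\[
D(U)=\max_{u_1\ge u_0}\mathcal L_U-\max_{u_1=u_0}\mathcal L_U .
\]
At the frequencies of the full table, $u_1=a/S>u_0=(n_1-a)/(n-S)$, the log-likelihood equals $\mathcal L_U(\pi,\pi)+\Lambda(U)$. The second maximum equals $\mathcal L_U(\pi,\pi)+|U|\,\kl(\pi_U,\pi)$. By the choice of $j_0$, we have $|U|\,|\pi_U-\pi|\le\pi$, hence $|U|\,\kl(\pi_U,\pi)\le1$. This shows that $D(U)\ge\Lambda(U)-1$.

On \eqref{eq:conc}, Lemma~\ref{lem:D} now gives
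\[
p(J)\le C\sqrt{1+w}\;e^{-w+C\sqrt{w\lambda}},\qquad
p(I)\le C(1+D)^{3/2}\,p\;e^{w+C\sqrt{w\lambda}} .
\]
The first inequality is the claim for $p(J)$, since $w\ge\lambda\ge1$. The second is the claim for $p(I)$ when $w\ge\log^2(1+D)$.

\emph{Step 3: the case $w<\log^2(1+D)$.} Here $\theta^2D=w^2/D\le C$. We use Lemma~\ref{lem:del}(i). Let $J_g$ be the part of $J$ in group $g$, and $x_g$ its number of carriers. Each of $\P(Y_1\ge x_1)$ and $\P(Y_0\le x_0)$ is a one-sided Fisher $p$-value for the table comparing $J_g$ with all other subjects. The statistic of that table is at most
\[
\Delta_g=j_g\,\kl\Big(\frac{x_g}{j_g},q\Big)+(n-j_g)\,\kl\Big(\frac{S-x_g}{n-j_g},q\Big).
\]
The first term equals $\Lambda(J_g)+j_g\kl(x_g/j_g,q_g)$. Since $x_g$ has mean $j_gq_g$ and variance at most $j_gq_g(1-q_g)$, the expectation of $j_g\kl(x_g/j_g,q_g)$ is at most one. The second term is at most $2(x_g-j_gq)^2/V_0$, with $V_0=nq(1-q)$. Using $n_gq_g(1-q_g)\le V_0$ and \eqref{eq:second}, its expectation is at most
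\[
\frac{2}{V_0}\big\{j_gq_g(1-q_g)+j_g^2(q_g-q)^2\big\}\le2+16\,\theta^2D\le C .
\]
So $\Delta_1+\Delta_0-\Lambda(J)$ is nonnegative and has expectation at most $C$. By Markov's inequality, with probability at least $0.8$ both \eqref{eq:conc} and $\Delta_1+\Delta_0\le w+C\sqrt{w\lambda}$ hold. On this event, Lemmas~\ref{lem:del}(i) and~\ref{lem:D} give
\[
p(I)\le C(1+\Delta_1)(1+\Delta_0)\,e^{\Delta_1+\Delta_0}\,p\le p\,\exp\big(w+C\sqrt{w\lambda}\big). \qedhere
\]
\end{proof}

\end{document}
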